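# Maximal Universal Approximation by the Iterates of a Single Map

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kratsios showed that many function spaces carry a universal approximator consisting of a single orbit $\{\phi^n(\sigma)\}_{n\in\mathbb N}$, provided that the activation function $\sigma$ lies in a suitable dense $G_\delta$ set. We determine how far the supply of activation functions can be enlarged.

Let $E$ be a separable real Banach space with a complemented infinite-dimensional subspace that has an unconditional basis, such as $\ell^2$, $L^1[0,1]$ or $C[0,1]$. We construct a homeomorphism $\phi$ of $E$ such that, for every compact $K\subseteq E$, the iterates $\phi^n|_K$ are dense in $C(K;E)$ if and only if $K$ meets each orbit at most once. The supremum norm and the Lipschitz constant of $\phi-1_E$ can be made arbitrarily small. In particular, every point is an activation function, and $\phi$ has topological minimal self-joinings of all orders. No bound on the required depth is obtained.

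Conversely, no such homeomorphism is affine or 1-Lipschitz, and none exists on an infinite locally compact metrizable space.

**Keywords:** Universal Approximation, Microgenerated Architectures, Residual Networks, Minimal Self-Joinings, Kronecker Sets.

**Mathematics Subject Classification (2020):** 37B05, 41A65, 46B80, 68T07.

## 1 Introduction

The theorems of Cybenko [9] and Hornik [15] approximate a continuous function by adjusting a growing number of weights. Later work has reduced what must be adjusted. In [21] and [1] one block of fixed size is iterated, but its weights depend on the target. In [6] and [8] the blocks are fixed in advance, and the target decides how they are combined.

Kratsios [17] considered the extreme case, in which only the depth varies. A *microgenerated architecture* on a function space $\mathcal X$ is a dense orbit $\{\phi^n(\sigma)\}_{n\in\mathbb N}$ of a continuous map. The map $\phi$ is its *generator* and $\sigma$ is its *activation function*. By [17, Theorem 2.18], a convex body in a separable infinite-dimensional Fréchet space has a generator with a dense $G_\delta$ set of activation functions.

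Two limitations remain. The theorem does not say which $\sigma$ work, so Section 4 of [17] chooses $\sigma$ at random and obtains approximation with positive probability. Also, it steers only one input to one target, whereas a learning problem has a whole set of inputs, each with its own target.

We remove both limitations. If a set of inputs contains two points $x$ and $\phi^j(x)$, then their outputs are tied together at every depth. We construct a generator for which this is the only obstruction on compact sets. It exists on every space homeomorphic to $\ell^2$. On the Banach spaces of Assumption 2.1 it is a residual layer $1_E+w$ with $w$ small and Lipschitz.

The closest earlier results concern either generic sets of inputs or very small ones.

- In weakly mixing compact systems, generic Cantor sets have this approximation property. They are called Kronecker sets; see [2], and [20] for an earlier form.
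- For single points, Fathi [13] constructed minimal homeomorphisms of Hilbert space. Read [19] constructed an operator on $\ell^1$ whose non-zero orbits are all dense. Badea, Calderaro, Noor and Reis recently did so on Hilbert space; see [4].
- For finite sets, the property is the forward-orbit version of del Junco's *topological minimal self-joinings* [10]. Using two-sided orbits, King [16] constructed a compact system that has it for pairs, and proved that no infinite compact system has it for quadruples. See [5] for group actions.

We know of no earlier homeomorphism of a Banach space that has the property for all finite sets, or for all compact sets.

### 1.1 Activation Sets and Maximal Generators

Throughout, $\mathcal X$ is metrizable, compact sets are non-empty, and spaces of continuous maps carry the compact-open topology.

**Definition 1.1 (Free Sets and Activation Sets).** Let $\phi$ be a homeomorphism of $\mathcal X$. A compact set $K\subseteq\mathcal X$ is

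(i) *free* if it meets each orbit $\{\phi^j(x)\}_{j\in\mathbb Z}$ in at most one point,

(ii) an *activation set* if $\{\phi^n|_K\}_{n\in\mathbb N}$ is dense in $C(K;\mathcal X)$.

Thus $\{\sigma\}$ is an activation set exactly when $\sigma$ is an activation function. In a Banach space, every activation set is free. Indeed, if $x\ne x'=\phi^j(x)$ both lie in $K$, then every limit $F$ of iterates satisfies $F(x')=\phi^j(F(x))$, while a continuous map can take arbitrary values at $x$ and $x'$.

**Definition 1.2 (Maximal Generator).** A homeomorphism is a *maximal generator* if every free compact set is an activation set.

### 1.2 Organization of Paper

Section 2 constructs maximal generators and applies them to functions between Euclidean spaces. Section 3 shows where they cannot exist. The finite-dimensional building block is constructed in Appendix A.

## 2 Existence of Maximal Generators

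**Assumption 2.1.** $E$ is a separable real Banach space, and some complemented infinite-dimensional subspace of $E$ has an unconditional basis.

This holds for all separable infinite-dimensional spaces $L^p_\mu$ with $1\le p<\infty$. By Sobczyk's theorem [18], it also holds for every separable space containing $c_0$, including the Wiener space of [17, Section 4].

**Theorem 2.2 (Existence).** *Let $E$ satisfy Assumption 2.1 and let $\epsilon>0$. There is a homeomorphism $\phi$ of $E$ such that:*

*(i) $\sup_{x\in E}\|\phi(x)-x\|\le\epsilon$ and $\operatorname{Lip}(\phi-1_E)\le\epsilon$,*

*(ii) a compact set $K\subseteq E$ is an activation set if and only if it is free.*

**Corollary 2.3.** *Every space $\mathcal X$ homeomorphic to $\ell^2$ admits a maximal generator $\phi$. For this map:*

*(i) every $\sigma\in\mathcal X$ is an activation function,*

*(ii) whenever $\sigma_1,\dots,\sigma_d$ lie on distinct orbits, $\{(\phi^n(\sigma_1),\dots,\phi^n(\sigma_d))\}_{n\in\mathbb N}$ is dense in $\mathcal X^d$.*

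*Proof.* Definition 1.2 is invariant under conjugacy, so apply Theorem 2.2 to $\ell^2$. The two assertions are the case of finite $K$. ∎

**Remark 2.4.** A closed convex subset of a separable Fréchet space is homeomorphic to $\ell^2$ if it is not locally compact [11]. An open convex body is radially homeomorphic to the ambient space. Hence Corollary 2.3 covers every space in [17, Theorem 2.18 (a)]. Since orbits are countable, (ii) applies almost surely to independent samples from any non-atomic law.

We obtain $\phi$ as a rapidly converging limit of finite-dimensional systems, in the manner of Anosov and Katok [3]. Each stage adds a slow *clock* that rotates about a distant centre, as in Edelstein's isometry [12]. While the clock is near the origin, the previous system runs unchanged. While it is far away, that system is switched off and its state is reloaded from a *tape*.

The main difficulty is that distinct points of a free set may project to the same trajectory of a finite stage. That trajectory must then be replaced by a single trajectory that visits all of their targets at the prescribed times. The replacement must also vary continuously. Lemma 2.6 achieves this using the tapes of the earlier stages.

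### 2.1 Coordinates and Stages

Combine the unconditional basis with a Markushevich basis of the complementary subspace [18]. This gives a countable biorthogonal system $(e_i,f_i)_{i\in I}$ with $\|f_i\|=1$, in which the $e_i$ have dense span and the $f_i$ separate points. Let $I^\circ\subseteq I$ index the unconditional basis. Then $1\le\|e_i\|\le C$ on $I^\circ$ for some constant $C$.

By unconditionality, for each compact $K$ and each $\delta>0$ there is a finite set $I_*$ such that
$$\Big\|\sum_{i\in\mathcal I}f_i(x)e_i\Big\|\le\delta\qquad(x\in K,\ \mathcal I\subseteq I^\circ\setminus I_*\text{ finite}).\tag{2.1}$$

For each $k\ge1$ reserve three indices of $I^\circ$, leaving infinitely many indices of $I^\circ$ unreserved. Enumerate the unreserved indices of $I$. Starting from $I_0=\emptyset$, stage $k$ enlarges $I_{k-1}$ to a finite set $I_k$ by adding:

- its reserved coordinates, which form the *clock* $z_k\in\mathbb R^2=\mathbb C$ and the *counter* $u_k\in\mathbb R$;
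- the first unused unreserved coordinate $p_k$, which ensures that $\bigcup_kI_k=I$;
- finitely many further unused unreserved coordinates from $I^\circ$, which form the *tape*.

Set $M_k\triangleq\operatorname{span}\{e_i\}_{i\in I_k}$, and let $S_k:E\to M_k$ be the coordinate projection. We write $|m|$ for the maximum norm of the coordinates of $m\in M_k$, so that $|S_kx|\le\|x\|$.

The state space of stage $k$ is $X_k\triangleq M_k\times(\mathbb R/\mathbb Z)\times[0,\infty)$, with points $a=(m,\theta,\lambda)$. A bounded Lipschitz map $v_k:X_k\to M_k$ defines a flow $\Phi_k^t$ by
$$\dot m=v_k(m,\theta,\lambda),\qquad\dot\theta=1,\qquad\dot\lambda=0 .$$
We start with $v_0=0$. The parameter $\lambda$ records the later counters. Precisely, we transfer $v_k$ to $E$ by
$$\lambda_k(x)\triangleq\sup_{i>k}|u_i(x)|,\qquad V_k(x,\theta)\triangleq v_k(S_kx,\theta,\lambda_k(x)).$$

Let $\phi_k$ be the time-one map of $\dot x=V_k(x,t)$. The function $\lambda_k$ is 1-Lipschitz and invariant under translation by $M_k$. Therefore
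$$\phi_k^n(x)-x\in M_k,\qquad S_k\phi_k^n(x)=m\big(\Phi_k^n(S_kx,0,\lambda_k(x))\big).\tag{2.2}$$

Within stage $k$ we write $m=(y,p,z,u,r)$, where $y\in M_{k-1}$ and $r$ is the tape. We also set
$$\mu\triangleq\max\{\lambda,|u|\},\qquad\pi(a)\triangleq(y,\theta,\mu)\in X_{k-1}.$$

**Lemma 2.5 (One Stage).** *Suppose that $v_{k-1}$ is Lipschitz and $\|v_{k-1}\|\le1$. Fix $\delta\in(0,\frac13]$, $\gamma\in(0,1]$ and $\rho\ge k$, and set*
$$L\triangleq48C\rho/\gamma^2,\qquad B\triangleq k+L.$$
*Let $H_1,\dots,H_P:X_{k-1}\times\mathbb R\to M_{k-1}$, with $P\ge1$, be Lipschitz maps with $|H_n|\le B$. We call them programs.*

*Then there are $h,\tau>0$ with $1/h\in\mathbb N$, an even integer $T>8L$, a tape $r=(r_j)_{|j|\le1/h}$ made of copies of $M_{k-1}$, a bounded Lipschitz map $v_k$, and a $\Phi_k$-invariant set $\Omega$ defined by a condition on $z$ alone, such that the following hold. In (ii)–(vi), trajectories are taken in $\Omega$.*

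*(i) **Size.** We have $\|V_k-V_{k-1}\|\le\gamma$ where $\|x\|\le\rho$. Moreover, $\sup\|v_k\|\le\sup\|v_{k-1}\|+\gamma$ and $\operatorname{Lip}_xV_k\le\operatorname{Lip}_xV_{k-1}+\gamma$.*

*(ii) **Clock.** The coordinate $p$ is constant, $z$ is $T$-periodic, and $(z,u)$ solves an equation involving no other variable. There is a continuous phase $s=s(z)\in\mathbb R/T\mathbb Z$ with $\dot s=1$. Every $a\in X_k$ with $|m(a)|\le k$ lies in $\Omega$, has $s(a)\in[-L,L]$, and satisfies $|m(\Phi_k^{T/2}a)|\ge k$.*

*(iii) **Passes.** If $s=0$ at time $t_0$, call $[t_0-L,t_0+L]$ the pass with centre $t_0$. During a pass, $u$ and $r$ are constant and $\pi(a)$ moves by $\Phi_{k-1}$.*

*(iv) **Counter.** From one pass to the next, $u$ becomes $\kappa(u)$, where $\kappa(u)\ge u+4h$. Also, $\kappa^n([-\delta,\delta])\subseteq[2\delta,3\delta]$ for $1\le n\le P$.*

*Say that the pass with centre $t_0$ follows $\bar y\in M_{k-1}$ if its tape has norm at most $2^{-k-1}$ in $E$ and*
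$$\big\|y(t_0+t)-m\big(\Phi_{k-1}^t(\bar y,\theta(t_0),\mu(t_0))\big)\big\|\le2^{-k-1}\qquad(|t|\le L).$$

*(v) **Playback.** Suppose that $\lambda\ge2\delta$, and that at some time $t_*$ we have $y=0$ and $r_j=\tau y_j$ with $|y_j|\le B$. Consider a pass with centre $t_0\ge t_*+T$ and counter $u\in[-1,1]$. If $y_j=\bar y$ whenever $|u-jh|\le h$, then this pass follows $\bar y$.*

*(vi) **Programs.** Suppose that the state $a$ at time $0$ has $s=0$, $\mu\le\delta$, $|y|\le B$ and $|r|\le k$. Then, for $1\le n\le P$, the pass with centre $nT$ follows $H_n\big(\pi(a),\kappa^n(u(a))\big)$.*

The proof is in Appendix A. We write $\delta_k,L_k,T_k,\dots$ for the data used at stage $k$.

### 2.2 Rerouting Families of Trajectories

Assume that stages $1,\dots,k$ have been built by Lemma 2.5, with arbitrary programs and with all $\|v_i\|\le1$. By (ii)–(iv), for each $1\le l\le k$ there is an integer $J_l\ge1$ such that
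$$|m(a)|\le l\ \text{ and }\ |m(\Phi_l^ta)|\le l\quad\Longrightarrow\quad|t|\le J_l\qquad(a\in X_l).\tag{2.3}$$
Indeed, both states lie in passes, and the counter grows by at least $4h_l$ per period.

Fix such an $l$ and a number $\delta\in(0,\frac13]$, which need not equal any $\delta_i$. Define the compact set
$$\mathcal A_k\triangleq\{a\in X_k:\ |m|\le l,\ \lambda\le\delta,\ |u_i|\le\delta\text{ for }l<i\le k\}.$$
For $k>l$ we have $\pi(\mathcal A_k)\subseteq\mathcal A_{k-1}$. Let $\Pi_k:X_k\to M_k$ keep the coordinates $p_i,z_i,u_i$ with $l<i\le k$ and set all others to zero.

**Lemma 2.6 (Rerouting).** *Let $Z$ be a compact metric space and let $\xi:Z\to X_k$ be continuous. Let $D\subseteq Z\times\mathbb R$ be a compact set that projects onto $Z$. Suppose that:*

*(a) $a(\zeta,t)\triangleq\Phi_k^t\xi(\zeta)$ lies in $\mathcal A_k$ for all $(\zeta,t)\in D$,*

*(b) distinct points $(\zeta,t),(\zeta,t')\in D$ satisfy $|t-t'|>J_l$.*

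*Let $g:D\to M_l$ and $\nu:Z\to[2\delta,3\delta]$ be continuous, with $|g|\le l$. Then there is a continuous $\bar m:Z\to M_k$ such that $\bar\xi(\zeta)\triangleq(\bar m(\zeta),\theta(\xi(\zeta)),\nu(\zeta))$ satisfies*
$$\big\|m(\Phi_k^t\bar\xi(\zeta))-g(\zeta,t)-\Pi_ka(\zeta,t)\big\|\le2^{-l}-2^{-k}\qquad((\zeta,t)\in D).\tag{2.4}$$

The essential point is that the required gap $J_l$ does not depend on $k$.

*Proof.* We use induction on $k\ge l$.

If $k=l$, then (2.3) and (b) show that $D\to Z$ is a bijection, hence a homeomorphism. Take
$$\bar\xi(\zeta)=\Phi_l^{-t}\big(g(\zeta,t),\theta(\xi(\zeta))+t,\nu(\zeta)\big).$$

Now let $k>l$. For $(\zeta,t)\in D$, let $s\in[-L_k,L_k]$ be the phase of $a(\zeta,t)$. It depends continuously on $(\zeta,t)$. Define
$$Z'\triangleq\{(\zeta,t-s)\},\qquad D'\triangleq\{((\zeta,t-s),s)\},\qquad\xi'(\zeta,t_0)\triangleq\pi\Phi_k^{t_0}\xi(\zeta),$$
where $(\zeta,t)$ runs over $D$. Thus $Z'$ is the compact set of passes that contain a point of $D$, and $D'$ is homeomorphic to $D$.

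By Lemma 2.5 (iii), these data satisfy (a) and (b) at level $k-1$. Pull back $g$ and $\nu$. The induction hypothesis gives a continuous $\bar y:Z'\to M_{k-1}$ satisfying (2.4) at that level.

The vectors $g$ and $\Pi_{k-1}\pi a$ occupy disjoint coordinates, so their sum has maximum norm at most $l$. Since trajectories have speed at most $1$, we get $|\bar y|\le l+1+L_k\le B_k$.

*Case 1: $\delta_k>\delta$.* Every pass in $Z'$ has $|u|\le\delta<\delta_k$. By (iv), all later passes of the same trajectory have $u\ge2\delta_k$. Hence $Z'\to Z$ is a homeomorphism.

Given $(\zeta,t_0)\in Z'$, replace $(y,r,\lambda)$ by $(\bar y(\zeta,t_0),0,\nu(\zeta))$ in the state $\Phi_k^{t_0}\xi(\zeta)$. Apply $\Phi_k^{-t_0}$ to obtain $\bar\xi(\zeta)$. The new trajectory has the same $p,z,u,\theta$ as the old one, and it has $\mu=\nu(\zeta)$ during this pass. So (iii) gives (2.4) with no additional error.

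*Case 2: $\delta_k\le\delta$.* For $|j|\le1/h_k$, let $Z'_j\subseteq Z'$ be the closed set of passes whose counter satisfies $|u-jh_k|\le h_k$. By (iv), $Z'_j$ projects injectively to $Z$. Tietze's theorem therefore gives continuous maps $y_j:Z\to M_{k-1}$ with
$$|y_j|\le B_k,\qquad y_j(\zeta)=\bar y(\zeta,t_0)\quad\text{for }(\zeta,t_0)\in Z'_j .$$

Choose one time $t_*$ with $t_*+T_k\le t_0$ for all $(\zeta,t_0)\in Z'$. In the state $\Phi_k^{t_*}\xi(\zeta)$, replace $(y,r,\lambda)$ by $(0,(\tau_ky_j(\zeta))_j,\nu(\zeta))$. Apply $\Phi_k^{-t_*}$ to obtain $\bar\xi(\zeta)$, which is continuous in $\zeta$.

By (ii), the new trajectory has the same $p,z,u,\theta$ as the old one at all times. Since $\nu\ge2\delta_k$, property (v) shows that each pass $(\zeta,t_0)\in Z'$ now follows $\bar y(\zeta,t_0)$, with $\mu=\nu(\zeta)$. The error in (2.4) is thus at most
$$(2^{-l}-2^{-k+1})+2\cdot2^{-k-1}=2^{-l}-2^{-k}.\qquad∎$$

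### 2.3 Choosing the Programs

To each $k\ge2$ assign a *task* $(l_k,\delta_k)$ with $1\le l_k<k$ and $\delta_k\le\frac13$. Do this so that every pair $(l,1/n)$ with $l\ge1$ and $n\ge3$ occurs infinitely often. At stage 1 use $\delta_1=\frac13$ and the single program $0$.

Put $\epsilon_0\triangleq\min\{1,\log(1+\epsilon)\}$ and $N_0\triangleq0$, and use the parameters
$$\rho_k\triangleq k+N_{k-1},\qquad\gamma_k\triangleq\epsilon_02^{-k}e^{-N_{k-1}},\qquad N_k\triangleq\max_{i\le k}P_iT_i.\tag{2.5}$$
Then $\|v_k\|\le\epsilon_0\le1$ at every stage. Note that $L_k$ and $B_k$ are determined before the programs of stage $k$ are chosen.

Suppose that stages $1,\dots,k-1$ are built, and let $(l,\delta)$ be the task of stage $k$. Let $\mathcal K_k$ be the family of compact sets
$$\Gamma\subseteq\mathcal A_{k-1}\times[-L_k,L_k]\times\{g\in M_l:|g|\le l\}$$
such that all $(a,s,g),(a',s',g')\in\Gamma$ satisfy
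$$\theta(a)=0,\qquad|g-g'|\le k\,|m(a)-m(a')|,\qquad\min_{j=1,\dots,J_l}|m(\Phi_{k-1}^ja)-m(a')|\ge\frac1k.\tag{2.6}$$
These conditions are closed, so $\mathcal K_k$ is compact in the Hausdorff metric.

**Lemma 2.7.** *There are finitely many programs $H_1,\dots,H_P$ such that, for each $\Gamma\in\mathcal K_k$, some $n\le P$ satisfies*
$$\Big\|m\Big(\Phi_{k-1}^s\big(H_n(\Phi_{k-1}^{-s}a,\nu),-s,\nu\big)\Big)-g-\Pi_{k-1}a\Big\|<2^{-l}\tag{2.7}$$
*for all $(a,s,g)\in\Gamma$ and all $\nu\in[2\delta,3\delta]$.*

*Proof.* If $\mathcal K_k$ is empty, take the single program $0$. Otherwise fix $\Gamma\in\mathcal K_k$ and set
$$Z\triangleq\{(\Phi_{k-1}^{-s}a,\nu)\},\qquad D\triangleq\{((\Phi_{k-1}^{-s}a,\nu),s)\},$$
where $(a,s,g)\in\Gamma$ and $\nu\in[2\delta,3\delta]$. Let $\xi$ and $\nu$ be the two projections of $Z$. A point of $D$ determines $a$. By (2.6), it then determines $g$ continuously.

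Suppose that $\Phi_{k-1}^{-s}a=\Phi_{k-1}^{-s'}a'$ with $s<s'$. Since $\theta(a)=\theta(a')=0$, the difference $s'-s$ is an integer. By the last condition in (2.6), it exceeds $J_l$.

Lemma 2.6 therefore applies at level $k-1$. It gives a continuous $\bar m:Z\to M_{k-1}$ that satisfies (2.7) in place of $H_n$. As before, $|\bar m|\le l+1+L_k\le B_k$. Approximate $\bar m$ uniformly on $Z$ by a Lipschitz map $H$ on $X_{k-1}\times\mathbb R$ with $|H|\le B_k$, so closely that (2.7) still holds.

The inequality is strict, so $H$ also works for all members of $\mathcal K_k$ near $\Gamma$. A finite subcover completes the proof. ∎

We build stage $k$ with these programs. This completes the recursion.

### 2.4 Proof of Theorem 2.2

*Step 1: the limit.* By Lemma 2.5 (i) and (2.5), the fields $V_k$ converge uniformly on bounded sets to a continuous field $V$ with $\|V\|\le\epsilon_0$ and $\operatorname{Lip}_xV\le\epsilon_0$. Let $\phi$ be the time-one map of $\dot x=V(x,t)$. It is a homeomorphism, and Grönwall's inequality gives assertion (i).

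Since $V$ is 1-periodic in time, $\phi^n$ is the time-$n$ map. On the ball of radius $k+N_k$ we have $\|V-V_k\|\le2^{-k}e^{-N_k}$. Grönwall's inequality then gives
$$\|\phi^n(x)-\phi_k^n(x)\|\le2^{-k}\qquad(\|x\|\le k,\ 0\le n\le N_k).\tag{2.8}$$
Here $N_k\to\infty$, because $T_k>8L_k\ge k$.

By Lemma 2.5 (ii), $\|\phi^{T_k/2}(x)\|\ge k-1$ whenever $\|x\|\le k$. Every orbit is therefore unbounded, and $\phi$ has no periodic points.

*Step 2: the task.* We saw in Section 1.1 that activation sets are free. Conversely, let $K$ be free and compact, let $F\in C(K;E)$, and let $\alpha>0$.

The $e_i$ have dense span and the $f_i$ separate points. A partition of unity and the Stone–Weierstrass theorem thus give $q$ and a Lipschitz map $\Delta:M_q\to M_q$ with
$$\|F(x)-x-\Delta(S_qx)\|\le\alpha\qquad(x\in K).\tag{2.9}$$
Choose $\delta\le\min\{\frac13,\frac{\alpha}{4C}\}$ with $1/\delta\in\mathbb N$. Then choose $l\ge q$ so large that:

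- $2^{-l}\le\alpha$;
- $I_l$ contains the set $I_*$ of (2.1);
- $\|x\|+\|\Delta(S_qx)\|\le l$ on $K$.

By (2.1), $\lambda_l\le\delta$ on $K$.

Let $k$ be a stage with task $(l,\delta)$. For $x\in K$, let $s(x)\in[-L_k,L_k]$ be the phase of $z_k(x)$, and put
$$a(x)\triangleq(S_{k-1}x,0,\lambda_{k-1}(x))\in\mathcal A_{k-1},\qquad g(x)\triangleq S_lx+\Delta(S_qx).$$
We claim that $\Gamma\triangleq\{(a(x),s(x),g(x)):x\in K\}$ lies in $\mathcal K_k$ when $k$ is large.

The first condition in (2.6) is clear. The second holds for large $k$ because $\Delta$ is Lipschitz. For the third, consider the compact set
$$\{\phi^j(x)-x':\ x,x'\in K,\ 1\le j\le J_l\}.$$
It does not contain $0$, because $K$ is free and $\phi$ has no periodic points. Hence there are $q'$ and $c>0$ such that $|S_{q'}w|\ge c$ for all $w$ in this set. By (2.2) and (2.8), the minimum in (2.6) is at least $c-2^{-k+1}\ge1/k$ for large $k$. This proves the claim. The task occurs infinitely often, so we may fix such a $k$.

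*Step 3: the approximation.* Let $n\le P_k$ be given by Lemma 2.7 for $\Gamma$. Fix $x\in K$ and write $s=s(x)$.

The state $\Phi_k^{-s}(S_kx,0,\lambda_k(x))$ has phase $0$, and its image under $\pi$ is $\Phi_{k-1}^{-s}a(x)$. It also has $\mu\le\delta$, $|y|\le l+L_k$ and $|r|\le l$. So Lemma 2.5 (vi) applies to it. At the centre $nT_k$ we have $\theta=-s$ and $\mu=\kappa^n(u_k(x))\in[2\delta,3\delta]$.

Evaluate that pass at time $nT_k+s$, and use (2.2) and (2.7). We find that $x^*\triangleq\phi_k^{nT_k}(x)$ has the following properties:

- $x^*-x\in M_k$, and $p_k$ and $z_k$ are unchanged;
- $\|S_{k-1}x^*-g(x)-\Pi_{k-1}a(x)\|\le2^{-l}+2^{-k-1}$;
- $|u_k(x^*)-u_k(x)|\le4\delta$;
- the tape of stage $k$ has norm at most $2^{-k-1}$.

Let $\mathcal I$ be the set of tape indices of stages $l+1,\dots,k$. These four properties give
$$\Big\|x^*-x-\Delta(S_qx)+\sum_{i\in\mathcal I}f_i(x)e_i\Big\|\le2^{-l}+2^{-k}+4C\delta\le3\alpha .$$
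By (2.1), the sum over $\mathcal I$ has norm at most $\delta\le\alpha$. Together with (2.8) and (2.9), this yields
$$\sup_{x\in K}\|\phi^{nT_k}(x)-F(x)\|\le6\alpha .$$
Hence $K$ is an activation set. ∎

### 2.5 An Application: Functions Between Euclidean Spaces

The map just constructed has free cubes of every dimension. This gives a theorem of the classical kind in which only the depth depends on the target.

**Corollary 2.8.** *Let $E$ and $\phi$ be as in Section 2.4, and let $d,d'\ge1$. For a residual set of linear maps $A:\mathbb R^d\to E$, and for every continuous linear surjection $U:E\to\mathbb R^{d'}$, the sequence $\{U\circ\phi^n\circ A\}_{n\in\mathbb N}$ is dense in $C(\mathbb R^d;\mathbb R^{d'})$.*

*Proof.* For $j,n\ge1$, let $Q_{j,n}$ be the set of points of norm at least $1/n$ in the closure of $\{\phi^j(x)-x:\|x\|\le n\}$. By (2.2) and (2.8), it is compact or empty.

The condition $A([-n,n]^d)\cap Q_{j,n}=\emptyset$ is open in $A$. It is also dense. Indeed, the span of $Q_{j,n}\cup A(\mathbb R^d)$ is $\sigma$-compact, so it has infinite codimension by Baire's theorem. Choose an injective linear map $A'$ whose range meets this span only in $0$. Then $A+tA'$ satisfies the condition for every $t\ne0$.

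A residual set of maps $A$ is therefore injective and satisfies all of these conditions. For such an $A$, the image of each compact set is free. Given a target $f$, apply Theorem 2.2 to $U^+\circ f\circ A^{-1}$, where $U^+$ is a linear right inverse of $U$. ∎

## 3 A Converse to the Existence Theorem

Theorem 2.18 (b) of [17] also provides generators on compact manifolds. That case admits no such improvement. The proof combines classical arguments of Gottschalk [14] and Schwartzman, and is close in spirit to [16].

**Theorem 3.1.** *Let $\phi$ be a homeomorphism of an infinite locally compact metrizable space $\mathcal X$. Then some free set with at most two points is not an activation set.*

*Proof.* Suppose otherwise, so that all forward orbits are dense. Let $O$ be a non-empty open set with compact closure. Every point of $\overline O$ enters $O$ at a positive time, and by compactness it does so within some fixed number $N$ of steps. Then $\bigcup_{n=0}^N\phi^n(\overline O)$ is compact and forward invariant, so it equals $\mathcal X$.

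Fix a compatible metric $d$. Schwartzman's theorem [7] states that, for a homeomorphism of an infinite compact metric space and any $c>0$, there are $x\ne x'$ with $d(\phi^n(x),\phi^n(x'))\le c$ for all $n\ge0$.

If $c<\operatorname{diam}\mathcal X$, this pair is not an activation set, so $x'=\phi^j(x)$ for some $j$. The forward orbit of $x$ is dense. Hence $\phi^j$ is uniformly within $c$ of the identity, and it differs from the identity.

The closure of $\{\phi^j\}_{j\in\mathbb Z}$ in the homeomorphism group is thus a non-discrete Polish group, and so it is uncountable. Choose an element $\psi$ of it that is not a power of $\phi$. It commutes with $\phi$, so $\psi(x)=\phi^j(x)$ at one point would force $\psi=\phi^j$.

Therefore $\{x,\psi(x)\}$ is a free pair. Its joint orbit lies in the graph of $\psi$, which is a proper closed subset of $\mathcal X^2$. This is a contradiction. ∎

Together with Corollary 2.3 and Remark 2.4, this settles the convex case.

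**Corollary 3.2.** *A closed convex subset of a separable Fréchet space, with at least two points, admits a maximal generator if and only if it is not locally compact.*

Finally, Theorem 2.2 cannot be strengthened in any of the following three ways.

**Proposition 3.3.** *Let $E\ne\{0\}$ be a real Banach space.*

*(i) No 1-Lipschitz self-map of $E$ has a dense forward orbit.*

*(ii) No affine homeomorphism of $E$ is a maximal generator.*

*(iii) If $\phi$ is as in Theorem 2.2, then the first return time to a non-empty bounded open set $O$ is unbounded on $O$.*

*Proof.* (i) Suppose that $x_n=\phi^n(x_0)$ is dense. For each $j$, the sequence $\|x_{n+j}-x_n\|$ is non-increasing, with limit $c_j$. Every tail of the orbit is dense, so $\|\phi^j(x)-x\|=c_j$ for all $x$. Thus $\phi$ preserves distances on the orbit, and is a surjective isometry. By the Mazur–Ulam theorem it is affine. Since $\phi-1_E$ is bounded, $\phi$ is a translation, and translations have no dense orbit.

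(ii) Orbits are countable, so a line contains three points on distinct orbits. Their affine relation persists at every depth.

(iii) If the return time were at most $N$, then forward orbits starting in $O$ would stay within distance $N\epsilon$ of $O$. They would not be dense. ∎

## 4 Conclusion

On every space homeomorphic to $\ell^2$, a single generator can be universal on all compact sets that meet each orbit at most once, and no larger class of compact sets is possible. Such a generator needs neither selection nor randomization of the activation function. Under Assumption 2.1 it can be $(1+\epsilon)$-Lipschitz, and the constant $1$ cannot be attained.

The construction has limits. It gives no useful depth estimate, and the layer $\phi-1_E$ involves infinitely many coordinates. Unlike the generators of [17, Theorem 2.18], it is not topologically mixing, by Step 1 of Section 2.4. We do not know whether the Lipschitz statement holds on every separable infinite-dimensional Banach space, although the topological statement does.

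## A Proof of the Technical Lemma

We prove Lemma 2.5. Set $\eta\triangleq\gamma/(6C)$, so that $L=8\rho/(\eta\gamma)$. We use the cutoff $\chi(t)\triangleq\min\{1,(2-|t|)_+\}$. The parameters are chosen in the order $h,\tau,\Lambda,T$, where $\Lambda$ is a relaxation rate.

*The counter and the tape.* Choose $h$ with $1/h\in\mathbb N$ and $8Ph\le\delta$. Let $b:\mathbb R\to[4h,3\delta]$ be Lipschitz, equal to $3\delta$ on $(-\infty,2\delta]$ and to $4h$ on $[\frac52\delta,\infty)$. Let $\kappa$ be the time-one map of $\dot u=b(u)$.

Then $\kappa$ is increasing and Lipschitz, $\kappa(u)\ge u+4h$, and $\kappa(-\delta)=2\delta$. Also, $\kappa^n(\delta)\le\frac52\delta+4hn\le3\delta$ for $n\le P$.

The size of the tape is now fixed. Choose $\tau\le1/B$ so small that every tape value with $|r|\le2\tau B$ has norm at most $2^{-k-1}$ in $E$.

*Three operations.* For $\vartheta\in\mathbb R/\mathbb Z$ and $\mu\ge0$, let $G^\pm_{\vartheta,\mu}$ be the solution maps, from time $0$ to time $\pm2L$, of
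$$\dot y=\chi(t/L)\,v_{k-1}(y,\vartheta+t,\mu).\tag{A.1}$$
They are homeomorphisms of $M_{k-1}$ that move points by at most $2L$. They and their inverses are Lipschitz in $(y,\vartheta,\mu)$. Define
$$Q_j\triangleq\sum_{n=1}^P\chi\Big(\frac{\kappa^n(u)}h-j\Big)\,H_n\Big(\big((G^+_{\vartheta,\mu})^{-1}(y),\vartheta,\mu\big),\kappa^n(u)\Big).$$
The numbers $\kappa^n(u)$ are $4h$-separated. So at most one term is non-zero, and $|Q_j|\le B$.

Let $\operatorname{read}(u,r)$ be the coordinatewise truncation to $[-B,B]$ of
$$\tau^{-1}\sum_{|j|\le1/h}(1-|u/h-j|)_+\,r_j .$$
The weights sum to $1$ when $|u|\le1$.

Put $B'\triangleq B+6L+1$. Define three vector fields in $(y,u,r)$, with parameters $(\vartheta,\lambda)$. Each moves only the displayed variable:
$$\begin{aligned}
W_1\ (\text{write}):&\quad\dot r_j=\Lambda\,\chi(\mu/\delta)\,\chi(|r|/k)\,(\tau Q_j-r_j),\\
W_2\ (\text{count}):&\quad\dot u=b(u),\\
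W_3\ (\text{load}):&\quad\dot y=\Lambda\,\chi(|y|/B')\,\big(G^-_{\vartheta,\mu}(\operatorname{read}(u,r))-y\big).
\end{aligned}$$
They are bounded, Lipschitz in all variables, and independent of $T$.

*The field $v_k$.* From here on, absolute values of expressions in $z$ are complex moduli. Let $T>8L$ be an even integer with $R\triangleq\eta T/(2\pi)\ge8\rho$. For $z\ne-R$, define $s$ by $z+R=|z+R|e^{2\pi is/T}$, represented in $(-T/2,T/2]$. Put
$$\beta(z)\triangleq\chi\big(4|z+R|/R-4\big),\qquad\Omega\triangleq\{\beta=1\}.$$

Fix non-negative Lipschitz functions $\omega_1,\omega_2,\omega_3$ on $\mathbb R/\mathbb Z$, each of integral $1$. Take their supports to be disjoint intervals in $(\frac14,\frac34)$, in this order. Define $v_k$ by $\dot p=0$ and
$$\dot z=\beta\,\frac{2\pi i}T(z+R),$$
$$\frac d{dt}(y,u,r)=\beta\,\chi(s/L)\,\big(v_{k-1}(\pi a),0,0\big)+\frac\beta T\sum_{q=1}^3\omega_q(s/T)\,W_q,$$
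where each $W_q$ is evaluated at $\vartheta=\theta-s$. This value is well defined in $\mathbb R/\mathbb Z$ because $T$ is an integer. The field vanishes near $z=-R$, and it is bounded and Lipschitz.

*Properties (ii)–(iv).* On $\Omega$ the clock rotates rigidly, so $\dot s=1$ and $\vartheta$ is constant. If $|z|\le2\rho$, then $\beta=1$ and
$$|s|\le\frac T{2\pi}\arcsin\frac{2\rho}R\le\frac{4\rho}\eta\le L.\tag{A.2}$$
Half a period sends $z$ to $-2R-z$. This proves (ii).

While $|s|\le T/4$, the variables $u$ and $r$ are constant, and $y$ solves (A.1) with $t=s$. During the rest of the period, $(y,u,r)$ undergoes exactly the time-one maps of $W_1$, $W_2$ and $W_3$, in that order. This proves (iii) and (iv).

*Properties (v) and (vi).* The implied constants in this part are independent of $\Lambda$, of $T$ and of the trajectory. Take $\Lambda$ so large that $2B'e^{-\Lambda}\le1$, and suppose that $|y|\le B$ at time $t_*$.

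A load moves $y$ along a segment towards a point of maximum norm at most $B+2L$. A complete load that starts from $|y|\le B'$ ends within $2B'e^{-\Lambda}$ of that point. Between loads, $y$ moves by at most $4L$. Inductively, every load that starts after $t_*$ starts from $|y|\le B'$.

After a load, the motion up to the next centre is $(G^-_{\vartheta,\mu})^{-1}$. So at every centre $t_0\ge t_*+T$,
$$y(t_0)=\operatorname{read}(u(t_0),r(t_0))+O(e^{-\Lambda}).\tag{A.3}$$

In the setting of (v), $W_1$ vanishes because $\mu\ge2\delta$. The tape is therefore constant, and $\operatorname{read}(u(t_0),r)=\bar y$.

In the setting of (vi), the first write replaces $r_j$ by $\tau Q_j+O(e^{-\Lambda})$. Here
$$Q_j=H_n\big(\pi(a),\kappa^n(u(a))\big)\qquad\text{whenever }|\kappa^n(u(a))-jh|\le h.$$
After the first count we have $u\ge2\delta$, so no further writing occurs. The value read at time $nT$ is thus $H_n(\pi(a),\kappa^n(u(a)))+O(e^{-\Lambda})$.

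The maps $\Phi_{k-1}^t$ with $|t|\le L$ are uniformly Lipschitz. By (A.3), (iii) and the choice of $\tau$, both (v) and (vi) hold once $\Lambda$ is large. Fix such a $\Lambda$.

*Property (i).* Since $\lambda_{k-1}=\max\{\lambda_k,|u_k|\}$, we have
$$V_k=\beta\,\chi(s/L)\,V_{k-1}+(\text{clock term})+(\text{operation terms}).$$
On the support of $\beta$ we have $\frac R2\le|z+R|\le\frac{3R}2$. There the phase $s$ is locally $(4/\eta)$-Lipschitz as a function of $x\in E$. Let $T\to\infty$ with all other data fixed. Then:

- the factor $\beta\chi(s/L)$ lies in $[0,1]$, and its Lipschitz constant is at most $\frac4{\eta L}+O(1/T)\le\frac\gamma2+O(1/T)$;
- the clock term has norm at most $3C\eta=\frac\gamma2$ and Lipschitz constant $O(1/T)$;
- the operation terms have norm and Lipschitz constant $O(1/T)$.

By (A.2), $V_k-V_{k-1}$ equals the clock term where $\|x\|\le\rho$. Since $\|V_{k-1}\|\le1$, all three estimates in (i) hold for sufficiently large $T$. ∎
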